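# Sharp overfitting rates for binary classifications based on functional tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to classify with a functional marker is to ask whether the trajectory stays inside a tube. The boundaries of the tube are arbitrary functions, and optimizing them on the data is expected to overfit strongly. We determine when this happens, and by how much. For an arbitrary continuous Gaussian marker unrelated to the outcome, the empirical ROC curve over all tubes is consistent if and only if the standardized process is bounded and uniformly continuous. For Brownian motion with a fixed starting value, the empirical curve is perfect at every sample size. For a random signal on $[0,1]^d$ plus non-degenerate Gaussian noise of smoothness $\alpha<2$, the class of all tubes has entropy of exact order $\varepsilon^{-d/\alpha}$. When $\alpha<d$, the overfitting has exact order $n^{-\alpha/(\alpha+d)}$, which is also the minimax rate for learning the best tube. Brownian noise with a random baseline gives $n^{-1/3}$. For curves, a uniform central limit theorem holds exactly when $\alpha>1$. The main tool is a bound on the near-maximizers of a Gaussian process that is uniform over all drifts.

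*Keywords: Binary classification; Bracketing entropy; Functional data; Glivenko–Cantelli theorem; Overfitting; ROC curve.*

## 1. Introduction

The receiver operating characteristic (ROC) curve describes a marker through a family of classification subsets. For a real marker these are half-lines or, in the generalized ROC curve, intervals and their complements [2]. For a functional marker, the natural analogue is the set of trajectories whose graph stays in a region of the time–value plane. Martínez-Camblor [1, Section 2] considers this criterion and sets it aside in favor of a distance-based score. His first reason is that the estimated regions would be strongly overfitted. Here we study that objection for tubes, that is, regions whose section at each time is an interval.

Behind it lies a basic question. The distribution function of a random curve is $F(g)=\mathbb P(X(t)\le g(t)\text{ for all }t)$. Does its empirical version converge uniformly over *all* $g$, and how fast?

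Bugni et al. [3] use $F$ for goodness-of-fit testing, integrating over $g$ instead of maximizing. López-Pintado and Romo [4] base the half-region depth on it. Kuelbs and Zinn [5] show that this depth degenerates for processes tied down at zero. They add a random baseline as a remedy, and obtain consistency and root-$n$ results over restricted families of boundaries. Kuelbs, Kurtz and Zinn [6] treat constraints at a single time point, where tied-down Brownian motion already violates the central limit theorem. Sharp rates are known for finite-dimensional classes such as convex sets and sets with smooth boundaries [7, 8, 9]. We are not aware of a characterization of consistency, or of a sharp rate, for unrestricted tubes.

We provide both. No smoothness is imposed on the boundaries, and the rate is decided by the roughness of the trajectories. A global modulus of continuity would give the upper bounds only up to logarithms. We remove these, and obtain matching lower bounds, by showing that a Gaussian process looks typical around its maximizer, whatever drift is subtracted from it.

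Section 2 defines the criterion and its estimator. Section 3 states the results, and Section 4 applies them to common noise models. Section 5 contains our conclusions. Proofs are in the Appendix.

## 2. Classification based on tubes

Let $T=[0,1]^d$, so that $d=1$ corresponds to curves and $d=2$ to images. Trajectories belong to $C(T)$, with supremum norm $\|\cdot\|$. They have law $P_0$ in the negative population and $P_1$ in the positive one. A *tube* is a set
$$B=\{x\in C(T):\ \ell(t)\le x(t)\le u(t)\ \text{ for all }t\in T\},$$
where $\ell,u:T\to[-\infty,\infty]$ are arbitrary. Tubes are closed sets, and $\mathcal B$ denotes their class. If a subject is declared positive when its trajectory belongs to the tube, the best attainable ROC curve and its area are
$$\mathcal R(p)=\sup\{P_1(B):B\in\mathcal B,\ P_0(B)\le p\},\qquad \mathcal A=\int_0^1\mathcal R(p)\,dp .$$
If $P_0=P_1$ and the marker has a continuous law at some time $t_0$, then $\mathcal R(p)=p$.

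**Remark 1.** Some restriction on the sections is needed, because the union of the positive sample graphs usually separates the two samples perfectly. Tubes still determine the law of the marker, since they include all finite-dimensional rectangles. Thus $P_0\ne P_1$ implies $P_0(B)\ne P_1(B)$ for some tube, even when all the one-time marginals agree.

### 2.1. Empirical estimator

Let $\hat P_0,\hat P_1$ be the empirical laws of independent samples of sizes $n_0,n_1$. Substituting them above defines $\hat{\mathcal R}$ and $\hat{\mathcal A}$. For a sample of size $n$ from a law $P$, with empirical law $\hat P$, put
$$D_n(P)=\sup_{B\in\mathcal B}|\hat P(B)-P(B)|.$$
Write $D^k=D_{n_k}(P_k)$, and extend $\mathcal R$ by $0$ to the left of $[0,1]$ and by $1$ to its right. The definitions give
$$\mathcal R(p-D^0)-D^1\le\hat{\mathcal R}(p)\le\mathcal R(p+D^0)+D^1,\qquad |\hat{\mathcal A}-\mathcal A|\le D^0+D^1. \tag{1}$$
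Expectations and almost sure limits of suprema are understood in the outer sense [13].

An $\varepsilon$-*bracket* is a pair of Borel sets $B^-\subset B^+$ with $P(B^+\setminus B^-)\le\varepsilon$. It covers the sets lying between the two. Let $N_{[\,]}(\varepsilon)$ be the least number of $\varepsilon$-brackets covering $\mathcal B$. Let $N(\varepsilon)$ be the largest number of tubes with pairwise $P(B\triangle B')>\varepsilon$. Clearly $N(\varepsilon)\le N_{[\,]}(\varepsilon)$.

## 3. Asymptotic properties

The first result settles consistency for every continuous Gaussian marker. Let $\sigma(t)$ be its standard deviation, and assume that $T^\circ=\{\sigma>0\}$ is non-empty. On $T^\circ$ define
$$Y(t)=\frac{X(t)-\mathbb EX(t)}{\sigma(t)},\qquad \varrho(s,t)=\|Y(s)-Y(t)\|_{L^2}.$$
We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** Let $P_0=P_1=P$ be the law of a Gaussian process with continuous paths. The following are equivalent.

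(a) $D_n(P)\to0$ almost surely (a.s.).

(b) For each $p\in(0,1)$, $\hat{\mathcal R}(p)\to p$ a.s. as $n_0,n_1\to\infty$.

(c) The paths of $Y$ are a.s. bounded and $\varrho$-uniformly continuous.

If $Y$ is unbounded, then $\hat{\mathcal R}\equiv1$ a.s. at all sample sizes. If $Y$ is bounded but (c) fails, there is $b>0$ such that
$$\liminf\hat{\mathcal R}(p)\ge\Phi(\Phi^{-1}(p)+b)\quad\text{a.s., for each }p\in(0,1).$$

So, when (c) fails, pure noise yields an empirical curve that is at least as good as a binormal ROC curve.

For rates, the marker need not be Gaussian. Let $X=S+G$ on $T$, where the signal $S$ and the noise $G$ are independent continuous random functions on $\mathbb R^d$. The noise is centered Gaussian with covariance $K$. Denote by $\mathcal C^s$ the Hölder–Zygmund space and by $H^s$ the Sobolev space on $\mathbb R^d$. For some $\alpha>0$, we assume:

**(H1)** $\sup_{t\in\mathbb R^d}\|K(t,\cdot)\|_{\mathcal C^{2\alpha}}<\infty$, and $\|S\|_{\mathcal C^\alpha}$ has finite moments of all orders.

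**(H2)** Restriction to $T$ maps $H^{\alpha+d/2}$ boundedly into the Cameron–Martin space $\mathcal H$ of $G|_T$.

Together these say that the noise has smoothness exactly $\alpha$ and is nowhere degenerate. Section 4 verifies them for standard models. The constants in $\lesssim$ and $\asymp$ may depend on the law of $(S,G)$.

**Theorem 2.** Let $P$ be the law of $X$, and assume (H1) and (H2) with $0<\alpha<2$. Then, as $\varepsilon\to0$,
$$\log N(\varepsilon)\asymp\log N_{[\,]}(\varepsilon)\asymp\varepsilon^{-d/\alpha}.$$
Moreover,
$$\mathbb ED_n(P)\asymp\begin{cases}n^{-\alpha/(\alpha+d)},&\alpha<d,\\ n^{-1/2},&\alpha>d,\end{cases}$$
while $n^{-1/2}\lesssim\mathbb ED_n(P)\lesssim n^{-1/2}\log n$ if $\alpha=d$. The class $\mathcal B$ is $P$-Donsker if and only if $\alpha>d$. For $d=1$ and $\alpha\ge2$, the class is also Donsker, and $\mathbb ED_n(P)\asymp n^{-1/2}$.

The next result translates this into classification terms. Let $J(B)=P_1(B)-P_0(B)$ be the Youden index of a set $B$.

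**Theorem 3.** Let $0<\alpha<\min(d,2)$, $n_0\asymp n_1\asymp n$ and $r_n=n^{-\alpha/(\alpha+d)}$. Let $P$ be as in Theorem 2.

(a) If $P_0$ and $P_1$ each satisfy (H1) and (H2), then $\mathbb E|\hat{\mathcal A}-\mathcal A|\lesssim r_n$.

(b) If $P_0=P_1=P$ and $p\in(0,1)$, then, as $n\to\infty$,
$$\mathbb E\hat{\mathcal R}(p)-p\asymp r_n,\qquad \mathbb E\hat{\mathcal A}-\tfrac12\asymp r_n .$$

(c) We have
$$\inf_{\hat B}\ \sup_{P_0\le2P,\ P_1\le2P}\ \mathbb E\Big[\sup_{B\in\mathcal B}J(B)-J(\hat B)\Big]\asymp r_n .$$
The infimum is over all data-dependent Borel sets, whether tubes or not. A tube maximizing the empirical Youden index attains this rate.

**Remark 2.** Suppose the trajectories are recorded on a grid. The upper bounds hold for any number of grid points, since tubes on the grid are tubes. The lower bounds hold as soon as the grid meets every dyadic cube with side of order $n^{-1/(\alpha+d)}$, as the proofs show. Refining the grid further does not change the order of the overfitting.

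**Remark 3.** The half-region depth of $g$ is $\min\{P(x\le g),P(x\ge g)\}$. The upper bounds of Theorem 2 therefore apply to its estimation error, simultaneously for all $g$.

## 4. Noise models

**Brownian noise with a fixed start.** By the law of the iterated logarithm, $W(t)/\sqrt t$ is unbounded near $0$. Consider the null Model I-a of [1], a deterministic curve plus Brownian noise, and let the noise start from a fixed value. Theorem 1 gives $\hat{\mathcal A}=1$ at every sample size, although $\mathcal A=1/2$. In this case the objection in [1] holds in its strongest form.

**Stationary noise.** Let $G$ have spectral density $f(\lambda)\asymp(1+|\lambda|)^{-d-2\alpha}$. The integral of $f$ over $|\lambda|\asymp2^l$ is $O(2^{-2l\alpha})$, which gives the condition on $K$ in (H1). The squared Cameron–Martin norm of $\varphi$ is a multiple of $\int|\hat\varphi|^2/f$, which gives (H2). This covers the Ornstein–Uhlenbeck process and all Matérn fields.

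**Fractional Brownian noise with a random baseline.** Let $G=Z+W_H$ on $T$, where $0<H<1$ and $Z$ is an independent, non-degenerate centered normal variable. Outside $T$, multiply $G$ by a smooth cutoff. The function $|s|^{2H}$ is locally in $\mathcal C^{2H}$. The function $\varphi-\varphi(0)$ has squared Cameron–Martin norm proportional to $\int|\hat\varphi|^2|\lambda|^{d+2H}$ for $W_H$, and $Z$ supplies the constant $\varphi(0)$. So the assumptions hold with $\alpha=H$.

In the last two models one may add non-Gaussian signals, such as the mixtures of parabolas in Model II of [1].

| Noise | $d$ | $\alpha$ | Order of $\mathbb ED_n$ |
|---|---|---|---|
| Brownian, fixed start | 1 | – | $1$ |
| Brownian with random baseline; Ornstein–Uhlenbeck | 1 | $1/2$ | $n^{-1/3}$ |
| Fractional Brownian with random baseline | 1 | $H$ | $n^{-H/(H+1)}$ |
| Matérn | 1 | $3/2$ | $n^{-1/2}$ |
| Matérn | 2 | $3/2$ | $n^{-3/7}$ |

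## 5. Conclusions

The overfitting of the tube criterion has three regimes. It is total when the standardized Gaussian marker is unbounded. It has order $n^{-\alpha/(\alpha+d)}$ for rough, non-degenerate noise, and no procedure learns the best tube faster in the minimax sense. It has the parametric order for curves with $\alpha>1$. Outside the first regime, a polynomial rate is obtained without a basis, a bandwidth or a penalty.

We have not determined the logarithmic factor at $\alpha=d=1$, or the exact order for $d\ge2$ and $\alpha\ge2$. We also do not address the efficient computation of the best empirical tube.

## Appendix

We use two standard Gaussian facts [12]. First, the supremum of countably many centered, jointly Gaussian variables with variances at most $v^2$ is either a.s. infinite, or integrable with variance at most $v^2$. Second, by Sudakov's theorem, the index set of a bounded Gaussian process is totally bounded in $L^2$.

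### Proof of Theorem 1

All suprema of $Y$ below can be reduced to countable ones by continuity. The implication (a)$\Rightarrow$(b) follows from (1).

*(c) implies (a).* It suffices to show that $N_{[\,]}(\varepsilon)<\infty$ for every $\varepsilon>0$ [13, Theorem 2.4.1]. A tube is the intersection of two one-sided tubes, and a.s. $X=\mathbb EX$ throughout $T\setminus T^\circ$. By symmetry, we only need brackets for the sets $\{Y\le g\text{ on }T^\circ\}$.

Cover $T^\circ$ by $m$ balls of $\varrho$-radius $1$, with centers $s_1,\dots,s_m$. For any finitely many points $t_j\in T^\circ$, real numbers $\gamma_j$ and interval $I$,
$$\mathbb P\Big(\max_j\,[Y(t_j)-\gamma_j]\in I\Big)\le m|I|. \tag{2}$$
Indeed, $\operatorname{Cov}(Y(t),Y(s_k))\ge1/2$ on the $k$th ball. Condition on the residual of $Y$ after regression on $Y(s_k)$. The maximum over the points in that ball is then an increasing function of $Y(s_k)$ with slope at least $1/2$. It falls in $I$ with probability at most $|I|$, and (2) follows by a union bound.

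Fix $\eta>0$. By (c), there are a number $L$, a finite partition $(T_j)$ of $T^\circ$, and an event $\Omega$ of probability at least $1-\eta$ on which $|Y|\le L$ and $Y$ oscillates by at most $\eta$ on each $T_j$. Pick $t_j\in T_j$. Given $g$, truncate $\inf_{T_j}g$ to $[-L-2\eta,L+2\eta]$ and round it down to a multiple $\gamma_j$ of $\eta$. With $V=\max_j[Y(t_j)-\gamma_j]$,
$$\Omega\cap\{V\le-\eta\}\ \subset\ \{Y\le g\}\ \subset\ \Omega^c\cup\{V\le2\eta\}.$$
There are finitely many such brackets. By (2), each has size at most $(1+3m)\eta$, and $m$ does not depend on $\eta$.

*The unbounded case.* Here $\sup Y=\infty$ a.s. For each negative trajectory $Y_i$, choose $t_i$ with $Y_i(t_i)>L$. The tube $\{Y(t_i)\le L\text{ for all }i\}$ contains no negative trajectory. It contains all the positive ones with probability at least $1-n_0n_1\Phi(-L)$. Letting $L\to\infty$ gives $\hat{\mathcal R}(0)=1$ a.s.

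*The bounded case in which (c) fails.* We use the oscillation argument of Itô and Nisio [11]. The $L^2$-closure $\mathcal K$ of $\{Y(t)\}$ is compact. For a relatively open $O\subset\mathcal K$, put
$$\omega(O)=\lim_{\delta\downarrow0}\ \sup\{Y(s)-Y(t):\ Y(s),Y(t)\in O,\ \varrho(s,t)<\delta\}.$$
The supremum has variance at most $\delta^2$, so $\omega(O)$ is a.s. constant. Since (c) fails, $2b:=\omega(\mathcal K)>0$. Every finite open cover of $\mathcal K$ has a member with $\omega=2b$. By compactness, some $y\in\mathcal K$ has $\omega(O)=2b$ for all its neighborhoods $O$.

Let $V_r=\sup\{Y(t)-y:\|Y(t)-y\|_{L^2}<r\}$. Symmetry gives $\mathbb EV_r\ge b$. Also $\operatorname{Var}V_r\le r^2$, and $V_r$ decreases as $r\downarrow0$. Hence $V_r\ge b$ a.s. for every $r$.

The variable $y$ is a standard normal function of the trajectory. Fix $b'<b$ and $z$ with $\Phi(z)<p$. For each negative trajectory, choose $t_i$ with $\|Y(t_i)-y\|_{L^2}<r$ and $Y_i(t_i)>y_i+b'$. The tube $\{Y(t_i)\le z+b'\text{ for all }i\}$ excludes every negative trajectory with $y_i\ge z$.

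The positive sample is independent of the $t_i$. So, as $r\downarrow0$ at fixed sample sizes, the tube contains all positive trajectories with $y<z+b'$ with probability tending to one. Thus, a.s.,
$$\hat P_0(y<z)\le p\quad\Longrightarrow\quad\hat{\mathcal R}(p)\ge\hat P_1(y<z+b').$$
Apply the law of large numbers, and let $b'\uparrow b$ and $z\uparrow\Phi^{-1}(p)$. This proves the last assertion. The two failure cases together give (b)$\Rightarrow$(c). $\Box$

### Three lemmas

From now on (H1) and (H2) are in force. All moments of $\|X\|$ are finite.

Let $\mathcal D_l$ be the partition of $T$ into $2^{ld}$ dyadic cubes. For $Q\in\mathcal D_k$, let $Q^*$ be the open concentric cube with three times its side. Rescaling a fixed smooth bump and using (H2), we obtain functions $b_Q$ and a constant $C_0\ge1$ with
$$0\le b_Q\le1,\qquad b_Q=1\text{ on }Q,\qquad b_Q=0\text{ off }Q^*,\qquad\|b_Q\|_{\mathcal H}\le C_02^{k\alpha}. \tag{3}$$
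In particular, $1\in\mathcal H$. Therefore, on $T$,
$$X=X'+\sigma_0Z,\qquad \sigma_0>0,\quad Z\text{ standard normal and independent of }X'. \tag{4}$$
Such a baseline provides anti-concentration, as in [5].

A *drift* is a deterministic lower semicontinuous function $g:T\to(-\infty,\infty]$ that is not identically infinite. Put
$$M=\max_T(X-g),\qquad M_I=\sup_I(X-g).$$
Let $\tau$ be the lexicographically first maximizer of $X-g$, and let $I_l\in\mathcal D_l$ be the cube containing $\tau$. Finally, let $\mathcal W_l(\kappa)$ be the set of variables $W$ in the closed linear span of $G$ such that
$$\operatorname{Var}W\le1,\qquad\sup_{t\in T}|\operatorname{Cov}(G(t),W)|\le\kappa2^{-l\alpha}.$$

Near-maximizers of Gaussian fields are studied in [10]. What we need here is a bound that is uniform in both the drift and the scale.

**Lemma 1.** For all $x,\kappa>0$ there is $C$ such that, for every drift and every $l\ge0$:

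(a) $\nu_l(x):=\mathbb E\,\#\{I\in\mathcal D_l:M_I\ge M-x2^{-l\alpha}\}\le C$;

(b) $\mathbb E\exp(W_{I_l})\le C$ for every deterministic family $W_I\in\mathcal W_l(\kappa)$, $I\in\mathcal D_l$.

*Proof.* Conditioning on $S$ and absorbing it into the drift, we may assume $X=G$. We write $\tau(G+c)$ for the maximizer corresponding to the path $G+c$. Let $a_l$ be the supremum of the expectation in (b) for $\kappa=1$. Taking $W_I=0$ shows that $a_l\ge1$. We bound $a_l$ by $\nu_l$, and then $\nu_l$ by a small power of $a_k$ at a coarser level.

Let $W_I\in\mathcal W_l(\kappa)$ and $c=\operatorname{Cov}(G(\cdot),W_I)$. The Cameron–Martin formula gives
$$\mathbb E\big[e^{W_I}\mathbf 1\{\tau\in I\}\big]\le e^{1/2}\,\mathbb P(\tau(G+c)\in I)\le e^{1/2}\,\mathbb P(M_I\ge M-2\kappa2^{-l\alpha}).$$
Summing over $I$,
$$\mathbb E\exp(W_{I_l})\le e^{1/2}\nu_l(2\kappa). \tag{5}$$

Next, let $k=l-r\ge0$ and $I\subset Q\in\mathcal D_k$. By (3), there is $\eta_Q\in\mathcal W_k(1)$ with
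$$\operatorname{Cov}(G(\cdot),\eta_Q)=C_0^{-1}2^{-k\alpha}b_Q.$$
Suppose $M_I\ge M-x2^{-l\alpha}$. Adding $(x+1)2^{-l\alpha}b_Q$ to $G$ raises the supremum over $I$ above $M$, and changes nothing outside $Q^*$. Every maximizer then lies in $Q^*$. The added function equals $\theta\operatorname{Cov}(G(\cdot),\eta_Q)$, where $\theta=(x+1)C_02^{-r\alpha}$. A second use of the Cameron–Martin formula gives
$$\mathbb P(M_I\ge M-x2^{-l\alpha})\le\mathbb E\big[e^{\theta\eta_Q}\mathbf 1\{\tau\in Q^*\}\big].$$

Each $Q$ contains $2^{rd}$ cubes $I$. If $\tau\in Q^*$, then $Q$ is one of the $3^d$ translates of $I_k$ by a vector in $2^{-k}\{-1,0,1\}^d$. Each translation defines a family in $\mathcal W_k(1)$, with the value $0$ for cubes outside $T$. When $\theta\le1$, Jensen's inequality therefore yields
$$\nu_l(x)\le3^d2^{rd}\,a_{l-r}^{\theta}. \tag{6}$$

Fix $r\ge1$ so that $\theta\le1/2$ for $x=2$, and put $A=e^{1/2}3^d2^{rd}$. By (5) and (6), $a_l\le A\,a_{l-r}^{1/2}$ for $l\ge r$. By (5) alone, $a_l\le A$ for $l<r$. Induction gives $a_l\le A^2$ for all $l$.

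For general $x$, choose $r$ so that $\theta\le1$. Then (6) proves (a) for $l\ge r$, and $\nu_l(x)\le2^{rd}$ otherwise. Finally, (5) gives (b). $\Box$

The second lemma says that a paraboloid fits under the trajectory at its maximizer, up to a small error.

**Lemma 2.** Let $0<\beta<2$ and $\beta\le\alpha$. For $m\ge0$ put $h=2^{-m}$, $\varepsilon=h^\beta$ and $\Lambda=h^{\beta-2}$. Given a drift, let $\Xi$ be the least $\xi\ge0$ for which some $v\in\mathbb R^d$ with $|v|\le\Lambda$ satisfies
$$X(s)\ge X(\tau)+v\cdot(s-\tau)-\Lambda|s-\tau|^2-\varepsilon\xi\qquad\text{for all }s\in T. \tag{7}$$
Then $\varepsilon\Xi\le2\|X\|$, and $\mathbb E\Xi\le C$ uniformly in $m$ and in the drift.

*Proof.* The choice $v=0$ gives the first bound.

Let $X=\sum_{l\ge0}X_l$, with $X_l=\psi_l*X$, be a Littlewood–Paley decomposition. Thus $\hat\psi_l$ is supported in $\{|\lambda|\le2^{l+1}\}$, the norms $\|\psi_l\|_{L^1}$ are bounded, and $\|\psi_l*f\|_\infty\lesssim2^{-ls}\|f\|_{\mathcal C^s}$. The series converges pointwise, because $X$ is continuous and a.s. integrable against $(1+|s|)^{-d-1}$.

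By (H1), $|\operatorname{Cov}(G(t),G_l(s))|\lesssim2^{-2l\alpha}$ for all $s,t$. Convolving in $t$ gives $\operatorname{Var}G_l(s)\lesssim2^{-2l\alpha}$. So a fixed multiple of $2^{l\alpha}G_l(s)$ belongs to $\mathcal W_l(1)$, for every $s$.

Let $t_l$ be the center of $I_l$. Choose $q>1$ so large that $\eta=(d+1)/q<\min(\beta,1)$, and define
$$U_l=\Big(\int_{\mathbb R^d}\big|2^{l\alpha}X_l(t_l+2^{-l}y)\big|^q(1+|y|)^{-d-1}\,dy\Big)^{1/q}.$$
For each fixed $y$, apply Lemma 1(b), with both signs, to the noise, and use (H1) for the signal. It follows that every moment of $U_l$ is bounded, uniformly in $l$ and in the drift.

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $\{|\lambda|\le2\}$, so that $X_l=X_l*2^{ld}\chi(2^l\cdot)$. Differentiating and applying Hölder's inequality gives
$$|\nabla^jX_l(s)|\lesssim2^{l(j-\beta)}\,U_l\,(1+2^l|s-\tau|)^\eta,\qquad j=0,1,2. \tag{8}$$

Fix $\mu$ with $\max(\beta,1+\eta)<\mu<2$. Put $R=1+|s-\tau|/h$ and $v=\sum_{l\le m}\nabla X_l(\tau)$. For $l>m$, (8) gives
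$$|X_l(s)-X_l(\tau)|\lesssim\varepsilon\,U_l\,2^{-(l-m)(\beta-\eta)}R^\eta.$$
For $l\le m$, use (8) with $j=2$ when $2^l|s-\tau|\le1$, and with $j=1$ otherwise. In both cases,
$$|X_l(s)-X_l(\tau)-\nabla X_l(\tau)\cdot(s-\tau)|\lesssim2^{-l\beta}U_l\,(2^l|s-\tau|)^\mu\le\varepsilon\,U_l\,2^{-(m-l)(\mu-\beta)}R^\mu .$$
Summing over $l$,
$$|X(s)-X(\tau)-v\cdot(s-\tau)|\le\varepsilon\,\Theta R^\mu,$$
where all moments of $\Theta$ are bounded uniformly in $m$ and in the drift.

Since $\Lambda|s-\tau|^2=\varepsilon(R-1)^2$, inequality (7) holds with
$$\xi=\sup_{R\ge1}\,[\Theta R^\mu-(R-1)^2]\lesssim(1+\Theta)^{2/(2-\mu)}.$$
This bounds $\Xi$ on the event $\{|v|\le\Lambda\}$.

By (8), each $L^k$ norm of $|v|/\Lambda$ is $O\big((m+1)2^{-m\min(1,2-\beta)}\big)$. Markov's inequality with large $k$ gives $\mathbb P(|v|>\Lambda)\lesssim\varepsilon^2$. On that event, use $\Xi\le2\|X\|/\varepsilon$ and the Cauchy–Schwarz inequality. $\Box$

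The third lemma finds many thin layers that can be removed from a tube in any combination.

**Lemma 3.** Fix $\pi\in(0,1/2)$. There are $c_1,C_1>0$ with the following property. Let $l\ge0$, $N=2^{ld}$, $\delta=2^{-l\alpha}$ and $p\in[\pi,1-\pi]$. Then there are a tube $B$ with $P(B)=p$, and Borel sets $L_j\subset B$ indexed by a set $\mathcal J$ with $|\mathcal J|\le N$, such that:

(i) $B_A:=B\setminus\bigcup_{j\in A}L_j$ is a tube for every $A\subset\mathcal J$;

(ii) $P(L_j)\le C_1\delta/N$ for every $j\in\mathcal J$;

(iii) $P(\bigcup_{j\in\mathcal J}L_j)\ge c_1\delta$.

*Proof.* Choose a point $t_j$ in each cube of $\mathcal D_l$. We first make all these points equally likely to be the maximizer, as in semi-discrete optimal transport [14]. Consider the convex function
$$\Psi(\gamma)=\mathbb E\max_j\,[X(t_j)-\gamma_j]+\frac1N\sum_j\gamma_j.$$
It is unchanged when a constant is added to all coordinates. On $\{\min_j\gamma_j=0\}$, it is at least $N^{-1}\sum_j\gamma_j-\mathbb E\|X\|$. Hence it has a minimizer with $\min_j\gamma_j=0$.

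Ties in the maximum have probability zero, because $\mathcal H$ separates points. So $\Psi$ is differentiable, and at the minimizer each index attains the maximum with probability $1/N$.

Take the drift equal to $\gamma_j$ at $t_j$ and infinite elsewhere. Then $|M|\le\|X\|$. By (4), $M=M'+\sigma_0Z$, where $M'$ and $\tau$ are functions of $X'$ and $|M'|\le\|X'\|$. Choose $z$ with $\mathbb P(M\le z)=p$. Then $|z|$ is bounded by a constant depending only on $\pi$ and the law of $X$. Put
$$B=\{M\le z\},\qquad L_j=B\cap\{X(t_j)-\gamma_j>z-\delta\}.$$
Removing $L_j$ amounts to lowering the boundary at $t_j$ by $\delta$, which proves (i).

The number of indices with $X(t_j)-\gamma_j\ge M-\delta$ is a function of $X'$. On $L_j$, the index $j$ is one of them, and $z-\delta<M\le z$. Conditioning on $X'$ and using Lemma 1(a),
$$\sum_{j=1}^NP(L_j)\le\frac{\delta\,\nu_l(1)}{\sigma_0\sqrt{2\pi_{\!*}}}\le\frac{C_1\delta}2,$$
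where $\pi_{\!*}=3.14\ldots$ Let $\mathcal J$ consist of the indices that satisfy (ii). Then $|\mathcal J|\ge N/2$.

Choose $L$ with $\mathbb P(\|X'\|>L)\le1/4$. With probability at least $1/4$, the maximizing index belongs to $\mathcal J$ and $|M'|\le L$. Given $X'$ in this event, $M\in(z-\delta,z]$ with probability at least $c\delta$, because the density of $Z$ is bounded below on compact sets. This proves (iii). $\Box$

### Proof of Theorem 2

*Step 1: brackets.* Let $\beta,h,\varepsilon,\Lambda$ be as in Lemma 2. We prove that
$$\log N_{[\,]}(C\varepsilon)\lesssim\varepsilon^{-d/\beta}. \tag{9}$$
Since $-X$ satisfies the same assumptions as $X$, it suffices to treat the sets $\{x\le g\}$, with $g$ arbitrary.

Let $\mathcal Q$ be the family of paraboloids $s\mapsto a+w\cdot s-\Lambda|s|^2$ with $|a|,|w|\le3d\Lambda$. Let $g^\flat$ be the supremum of the members of $\mathcal Q$ that lie below $g$ on $T$. When there is such a member, $g^\flat+\Lambda|\cdot|^2$ is convex, with supremum norm and Lipschitz constant $O(\Lambda)$.

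Bronshtein's theorem [8] states that the convex functions on $T$ with supremum norm and Lipschitz constant at most $1$ have uniform metric entropy $O(\zeta^{-d/2})$ at precision $\zeta$. Hence all the finite functions $g^\flat$ are within $\varepsilon$ of a family of continuous functions $u$ whose log-cardinality is
$$O\big((\Lambda/\varepsilon)^{d/2}\big)=O(h^{-d})=O(\varepsilon^{-d/\beta}).$$

For each such $u$, define $M,\tau,\Xi$ using the drift $u$, and set
$$B^-=\{M\le-\varepsilon\},\qquad B^+=\{3\|x\|>\Lambda\}\cup\{M\le\varepsilon(1+\Xi)\}.$$
Suppose $\|g^\flat-u\|\le\varepsilon$. On $B^-$ we have $x\le u-\varepsilon\le g^\flat\le g$.

Conversely, suppose $x\le g$ and $3\|x\|\le\Lambda$. Because $\varepsilon\Xi\le2\|x\|$, the paraboloid in (7), with $\xi=\Xi$, belongs to $\mathcal Q$. It lies below $g$, and therefore below $g^\flat\le u+\varepsilon$. Evaluating at $\tau$ gives $M\le\varepsilon(1+\Xi)$. Thus $B^-\subset\{x\le g\}\subset B^+$. If no member of $\mathcal Q$ lies below $g$, the same argument gives $\{x\le g\}\subset\{3\|x\|>\Lambda\}$, and we use the empty set as lower bracket.

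As $\Lambda$ is a negative power of $\varepsilon$, we have $\mathbb P(3\|X\|>\Lambda)\lesssim\varepsilon$. The variable $\Xi$ does not change when a constant is added to the trajectory, so it is a function of $X'$. By (4) and Lemma 2,
$$\mathbb P\big(-\varepsilon<M\le\varepsilon(1+\Xi)\big)\lesssim\varepsilon\,(2+\mathbb E\Xi)\lesssim\varepsilon.$$
This proves (9). Take $\beta=\alpha$ when $\alpha<2$, and $\beta=3/2$ when $d=1$ and $\alpha\ge2$.

*Step 2: packing.* Apply Lemma 3 with $p=1/2$, and let $k(x)$ count the layers $L_j$, $j\in\mathcal J$, containing $x$. Then $\int k\,dP\le C_1\delta$ and $P(k\ge1)\ge c_1\delta$. Hence
$$P(1\le k\le2C_1/c_1)\ge c_1\delta/2.$$

Let $A,A'$ be independent uniform random subsets of $\mathcal J$. A point with $k(x)\ge1$ belongs to $B_A\triangle B_{A'}$ with probability $2^{1-k(x)}(1-2^{-k(x)})\ge2^{-k(x)}$. So $P(B_A\triangle B_{A'})$ has expectation at least $2c_2\delta$, for some $c_2>0$.

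Changing the membership of one index changes this quantity by at most $C_1\delta/N$. By McDiarmid's inequality, it is at most $c_2\delta$ with probability at most $e^{-c_3N}$. A union bound over pairs now gives $\lfloor e^{c_3N/2}\rfloor$ subsets such that, pairwise,
$$c_2\delta<P(B_A\triangle B_{A'})\le C_1\delta. \tag{10}$$
Since $N=\delta^{-d/\alpha}$, (9), (10) and monotonicity prove the entropy statement.

*Step 3: upper bounds for $D_n$.* This is the usual chaining argument for classes of sets [7, 9]. Put $a=d/\beta$. For a tube $B$, let $[B_k^-,B_k^+]$ be a $2^{-k}$-bracket covering it, with $B_0^-=\emptyset$.

The functions $\mathbf 1_{B_k^-}-\mathbf 1_{B_{k-1}^-}$ are bounded by $1$ and have variance $O(2^{-k})$. There are at most $\exp(C2^{ka})$ of them. At the last level $m$,
$$|(\hat P-P)(B\setminus B_m^-)|\le2^{1-m}+|(\hat P-P)(B_m^+\setminus B_m^-)|.$$
Bernstein's inequality and a union bound at each level give
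$$\mathbb ED_n\lesssim2^{-m}+\sum_{k\le m}\Big(\frac{2^{k(a-1)/2}}{\sqrt n}+\frac{2^{ka}}n\Big).$$
The choice $2^m\asymp n^{1/(1+a)}$ gives all the upper bounds.

*Step 4: lower bounds for $D_n$.* A single tube of probability $1/2$ gives $\mathbb ED_n\gtrsim n^{-1/2}$. For the other bound we remove the empty layers, as in the classical lower bounds for classes of sets [7].

Apply Lemma 3 with the least $l$ for which $\delta/N\le1/n$. Then $\delta\asymp n^{-\alpha/(\alpha+d)}$. Let $A$ consist of the indices whose layer contains no observation. For $n\ge2C_1$, each index of $\mathcal J$ belongs to $A$ with probability at least $(1-C_1/n)^n\ge e^{-2C_1}$. Therefore $V=P(B\setminus B_A)$ satisfies
$$\mathbb EV\ge c_4\delta,\qquad V\le C_1\delta,\qquad\hat P(B_A)=\hat P(B), \tag{11}$$
with $c_4=c_1e^{-2C_1}$. Thus $(\hat P-P)(B_A)=(\hat P-P)(B)+V$. Taking expectations gives $\mathbb ED_n\ge c_4\delta$.

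*Step 5: the Donsker property.* A class of sets is Donsker if $\int_0^1\sqrt{\log N_{[\,]}(u^2)}\,du<\infty$ [13, Theorem 2.5.6]. By (9), this holds when $\beta>d$.

Conversely, the limiting Gaussian process of a Donsker class has uniformly continuous paths on a totally bounded index set. Its metric entropy at radius $u$ is therefore $o(u^{-2})$ [12, Corollary 3.19]. For small $\delta$, the tubes in (10) are separated by order $\sqrt\delta$ in the standard deviation metric. Their log-cardinality has order $\delta^{-d/\alpha}$. This is incompatible with the Donsker property when $\alpha\le d$. $\Box$

### Proof of Theorem 3

Part (a) and the upper bounds in (b) follow from (1) and Theorem 2.

*Lower bounds in (b).* Fix $\pi$ with $p\in[2\pi,1-2\pi]$. Repeat Step 4 on the positive sample, starting from a tube with $P(B)=p+c_4\delta/4$. This is possible for large $n$, because the constants in Lemma 3 depend on the chosen probability only through $\pi$.

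By (11), $V\ge c_4\delta/2$ with probability at least $c_4/(2C_1)$. On this event, $P(B_A)\le p-c_4\delta/4$.

The tube $B_A$ is independent of the negative sample, and $n\delta^2\to\infty$ because $\alpha<d$. By Chebyshev's inequality, after discarding an event of vanishing probability,
$$\hat P_0(B_A)\le p,\qquad\hat P_1(B_A)=\hat P_1(B)\ge p+c_4\delta/8.$$
So $\hat{\mathcal R}(p)\ge p+c_4\delta/8$ with probability bounded away from zero.

On the other hand, apply the argument for (1) only to the tubes $\{x(t_0)\le z\}$, with $t_0$ fixed. The classical Kolmogorov–Smirnov bound gives
$$\mathbb E\sup_{p\in[0,1]}(p-\hat{\mathcal R}(p))_+=O(n^{-1/2})=o(r_n).$$
Hence $\mathbb E\hat{\mathcal R}(p)-p\gtrsim r_n$, uniformly on $[2\pi,1-2\pi]$. Integrating over $p$ gives the bound for the area.

*Upper bound in (c).* An $\varepsilon$-bracket for $P$ is a $2\varepsilon$-bracket for every law bounded by $2P$. Step 3 therefore holds uniformly over these laws. The regret of an empirical maximizer is at most $2(D^0+D^1)$.

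*Lower bound in (c).* Take the tubes in (10), with the least $l$ for which $n_1\delta\le N$. For large $n$, each has probability in $[1/4,1/2]$. Let $P_0=P$, and let $P_1$ be one of the laws $P_A$ defined by
$$\frac{dP_A}{dP}=1+\kappa\,[\mathbf 1_{B_A}-P(B_A)],\qquad0<\kappa\le1.$$
These densities lie in $[1/2,2]$. Under $P_A$, the tube $B_A$ maximizes $J$ over all Borel sets, and
$$J(B_A)-J(\hat B)\ge\frac\kappa4\,P(\hat B\triangle B_A). \tag{12}$$
Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$n_1\,\mathrm{KL}(P_A\,\|\,P_\emptyset)\le2n_1\kappa^2P(B\setminus B_A)\le2C_1\kappa^2N.$$

The family has log-cardinality of order $N$, and the law of the negative sample does not depend on $A$. For a small fixed $\kappa$ and large $n$, Fano's inequality [15] shows that every estimator of $A$ errs with probability at least $1/2$ under some member of the family.

Apply this to the index of the tube in the family that is closest to $\hat B$. When that index is wrong, (10) gives $P(\hat B\triangle B_A)\ge c_2\delta/2$. By (12), the worst-case expected regret is at least $\kappa c_2\delta/16\asymp r_n$. $\Box$
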